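# An inertial-like subgradient extragradient rule for hierarchical variational inequalities with systems of variational inequalities: the exact parameter range for each feasible set in a separable Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Yin proved a strong convergence theorem for a hierarchical variational inequality (HVI) whose constraints include a general system of variational inequalities on a closed convex set $C$. The system involves an $\alpha$- and a $\beta$-inverse-strongly monotone mapping, with parameters $\mu_1<2\alpha$ and $\mu_2<2\beta$. We define a geometric constant $c(C)\in[-1,1]$ and show that, under their other assumptions on the data, a semi-implicit version of their method converges strongly whenever
$$\mu_1\mu_2\le 4\alpha\beta+c(C)(2\alpha-\mu_1)(2\beta-\mu_2).$$
In a separable Hilbert space this range is optimal for each $C$ with more than one point: outside it, the HVI can have no solution. For balls and cubes of dimension at least two, and for affine subspaces, the condition says that the arithmetic, geometric and harmonic mean, respectively, of $\mu_1/\alpha$ and $\mu_2/\beta$ is at most $2$. In finite dimension, the range exceeds the arithmetic mean range exactly when $C$ is a polyhedron.

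*2020 Mathematics Subject Classification.* 47H09; 47H10; 47J20; 47J25.

*Keywords.* Hierarchical variational inequality, general system of variational inequalities, subgradient extragradient rule, Friedrichs angle.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. We write $\mathrm{Fix}(S)$ for the fixed point set of a mapping $S:H\to H$. The mapping is asymptotically nonexpansive if $S^n$ is $(1+\theta_n)$-Lipschitzian for all $n\ge1$, where $0\le\theta_n\to0$. For $A:H\to H$, put
$$\mathrm{VI}(C,A)=\{u\in C:\langle Au,x-u\rangle\ge0\ \ \forall x\in C\}.$$

Given $B_1,B_2:H\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) of Ceng, Wang and Yao [6] asks for $(u^*,v^*)\in C\times C$ with
$$\begin{cases}\langle\mu_1B_1v^*+u^*-v^*,x-u^*\rangle\ge0&\forall x\in C,\\ \langle\mu_2B_2u^*+v^*-u^*,y-v^*\rangle\ge0&\forall y\in C.\end{cases}\tag{1}$$

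**Lemma 1.1 ([6]).** *Put $T_i=I-\mu_iB_i$ and $G=P_CT_1P_CT_2$. The solutions of (1) are the pairs $(u^*,P_CT_2u^*)$ with $u^*\in\mathrm{Fix}(G)$.*

Let $B_1$ and $B_2$ be $\alpha$- and $\beta$-inverse-strongly monotone. The usual hypothesis on (1), found for instance in [4, 6, 8, 19], is
$$\mu_1<2\alpha,\qquad\mu_2<2\beta.\tag{2}$$
It makes $G$ nonexpansive. Under (2), Cai, Shehu and Iyiola [4] used an implicit viscosity rule to solve a variational inequality over $\mathrm{Fix}(G)\cap\mathrm{Fix}(S)$. Ceng and Yin [8], building on [4, 5] and on the subgradient extragradient method [9], treated the HVI
$$\text{find }x^*\in\Omega\text{ such that }\langle(\rho F-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega,\tag{3}$$
where
$$\Omega=\mathrm{Fix}(S)\cap\bigcap_{l=1}^N\mathrm{Fix}(S_l)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A).$$

**Algorithm 1.2 ([8, Algorithm 3.1]).** With $S_n,\alpha_n,\tau_n,C_n$ as in Section 3, compute
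$$\begin{cases}u_n=S_nx_n+\alpha_n(S_nx_n-S_nx_{n-1}),\qquad q_n=Gu_n,\\ w_n=\beta_nf(x_n)+\gamma_nx_n+((1-\gamma_n)I-\beta_n\rho F)q_n,\\ y_n=P_C(w_n-\tau_nAw_n),\\ x_{n+1}=(1-\lambda_n)w_n+\lambda_nS^nP_{C_n}(w_n-\tau_nAy_n).\end{cases}$$

Their main result [8, Theorem 3.5] states that $x_n$ converges strongly to the solution of (3). It assumes (2), hypotheses (o1), (o3) and (o4) below, and parameter conditions that include $\theta_n/\beta_n\to0$. It also assumes that $S^nx_n-S^{n+1}x_n\to0$.

The numbers $\mu_1,\mu_2$ are part of the problem, since changing them changes $\Omega$. Thus (2) limits which problems can be solved. We replace it by
$$\mu_1\mu_2\le4\alpha\beta+c(C)\,(2\alpha-\mu_1)(2\beta-\mu_2),\tag{4}$$
where $c(C)$ measures the angles between the tangent spaces of $C$ (Definition 2.5). For every $C$, condition (4) is strictly weaker than (2). In a separable space it takes the following forms; the last row has priority over the others.

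| Feasible set | $c(C)$ | Condition (4) |
|---|---|---|
| ball; nonpolyhedral set in $\mathbf R^d$ | $1$ | $\mu_1/\alpha+\mu_2/\beta\le4$ |
| polyhedron | largest Friedrichs cosine of two faces | strictly weaker than the first row |
| box, orthant, order interval in $L^2$ | $0$ | $\mu_1\mu_2\le4\alpha\beta$ |
| affine subspace; subset of a line | $-1$ | $\alpha/\mu_1+\beta/\mu_2\ge1$ |

Theorem 3.7 proves strong convergence under (4) after a change in the computation of $q_n$. Theorem 3.9 shows that, if $H$ is separable and $C$ is not a singleton, no method can cover a larger range for that $C$. As by-products of familiar arguments (cf. [17, 18]), we drop the assumption $S^nx_n-S^{n+1}x_n\to0$ and relax $\theta_n/\beta_n\to0$.

The closest earlier results beyond (2) that we know are the composition rules for conically averaged mappings of Bartz, Dao and Phan [1] and of Giselsson and Moursi [12]. Applied to $T_1P_CT_2$, they make $\mathrm{Fix}(G)=\mathrm{VI}(C,I-T_1P_CT_2)$ a monotone problem when $\mu_1/\alpha+\mu_2/\beta<4$. They use only the firm nonexpansiveness of $P_C$. Our contribution concerns $\mu_1/\alpha+\mu_2/\beta>4$, where the system need not be monotone and the shape of $C$ decides the outcome.

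Two earlier ideas enter our approach. The Friedrichs angle is known to determine the averagedness of a product of two linear projections [2]. Separating the linear parts of $T_1,T_2$ from their nonexpansive parts is a loop transformation in the sense of Zames [20].

Section 2 collects the tools and defines $c(C)$. Section 3 contains the algorithm and the two theorems. Section 4 justifies the table and gives examples.

## 2. Preliminaries

A mapping $B:H\to H$ is $\alpha$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$. Equivalently, $I-2\alpha B$ is nonexpansive. Both $P_C$ and $I-P_C$ have this property with $\alpha=1$. A mapping $A$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

Differentiable always means Gâteaux differentiable, with bounded linear derivative $D\Phi(x)$.

**Lemma 2.1.**

(i) *([7, 13]) If $S:H\to H$ is asymptotically nonexpansive and has a fixed point, then $\mathrm{Fix}(S)$ is closed and convex. Moreover, $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $Sx=x$.*

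(ii) *(Minty's lemma; see [8, Lemma 2.3]) If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{z\in C:\langle Ay,y-z\rangle\ge0\ \forall y\in C\}$.*

(iii) *(Kirszbraun; see [3, Chapter 1]) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2.** *Let $\Phi$ be a Lipschitz mapping between separable Hilbert spaces, and let $O$ be an open set containing $\{z+sh:0<s<1\}$. If $\|D\Phi(y)h\|\le k$ at every point $y\in O$ of differentiability, then $\|\Phi(z+h)-\Phi(z)\|\le k$.*

*Proof.* The mapping $\Phi$ is differentiable outside a Borel set that is null for every nondegenerate Gaussian measure ([15]; [3, Chapter 6]). Such measures have full support, and their translates are again nondegenerate Gaussian. By Fubini's theorem there are arbitrarily small $w$ such that $\Phi$ is differentiable at $z+w+sh$ for almost all $s$. Integrate over $s\in[\varepsilon,1-\varepsilon]$, let $w\to0$, and then let $\varepsilon\to0$. □

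**Lemma 2.3.** *Let $K$ be a nonempty closed convex set in a Hilbert space. Let $\mathcal L$ be bounded and linear, with $\langle\mathcal Lz,z\rangle\ge m\|z\|^2$ for all $z$ and some $m>0$. For each $\zeta$, the equation $z=P_K(\zeta+z-\mathcal Lz)$ has a unique solution $J\zeta$, and $J$ is Lipschitzian.*

*If $E=DJ(\zeta)$ exists, then $P_K$ is differentiable at $\hat\zeta=\zeta+(I-\mathcal L)J\zeta$, the operator $Y=I+(I-\mathcal L)E$ is invertible, and $E=DP_K(\hat\zeta)Y$.*

*Proof.* The equation says that $\zeta-\mathcal Lz$ is normal to $K$ at $z$. Its solutions are therefore the fixed points of the contraction
$$z\mapsto P_K\big(z-m\|\mathcal L\|^{-2}(\mathcal Lz-\zeta)\big).\tag{5}$$
Monotonicity of the normal cone gives
$$\langle\zeta-\zeta'-\mathcal L(J\zeta-J\zeta'),J\zeta-J\zeta'\rangle\ge0.$$
Hence $J$ is $1/m$-Lipschitzian, and $\langle h-\mathcal LEh,Eh\rangle\ge0$ for all $h$.

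For $s\in[0,1]$ put $Y_s=I+s(I-\mathcal L)E$. Then $\langle Y_sh,Eh\rangle\ge\min\{m,1\}\|Eh\|^2$, so
$$\|h\|\le\|Y_sh\|+\|I-\mathcal L\|\|Eh\|\le\Big(1+\frac{\|I-\mathcal L\|}{\min\{m,1\}}\Big)\|Y_sh\|.$$
Since $Y_0=I$, the method of continuity shows that $Y=Y_1$ is invertible. Finally, as $P_K$ is nonexpansive,
$$P_K(\hat\zeta+sYh)=J(\zeta+sh)+o(s)=P_K\hat\zeta+sEh+o(s)\qquad(s\to0).$$
Thus $DP_K(\hat\zeta)=EY^{-1}$. □

Part (i) of the next lemma is classical; see [11].

**Lemma 2.4.** *Suppose that $M=DP_C(x)$ exists, and let $U$ be the closure of its range.*

(i) *$M$ is self-adjoint, $0\le M\le I$, and $x-P_Cx\perp U$.*

(ii) *For $0<\lambda\le1$, the operator $M_\lambda=M(\lambda I+(1-\lambda)M)^{-1}$ is the derivative of $P_C$ at $\lambda x+(1-\lambda)P_Cx$. Moreover, $M_\lambda h\to P_Uh$ as $\lambda\downarrow0$, for every $h$.*

*Proof.* The mapping $P_C$ is the gradient of $\frac12(\|\cdot\|^2-\mathrm{dist}(\cdot,C)^2)$. So the mappings $h\mapsto(P_C(x+sh)-P_Cx)/s$ are monotone nonexpansive gradients. Their limit $M$ is monotone and nonexpansive and has zero circulation around triangles, so it is self-adjoint. Since $P_C$ is constant on the ray from $x$ in direction $x-P_Cx$, this vector lies in $\ker M=U^\perp$.

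For (ii), apply Lemma 2.3 with $\mathcal L=\lambda I$, for which $J\zeta=P_C(\zeta/\lambda)$, at $\zeta=\lambda x$. The limit follows from the spectral theorem. □

For closed subspaces $U,V$ with $Z=U\cap V$, the cosine of the Friedrichs angle is (see [10, Chapter 9])
$$c_F(U,V)=\sup\{\langle a,b\rangle:a\in U\cap Z^\perp,\ b\in V\cap Z^\perp,\ \|a\|,\|b\|\le1\}=\|P_VP_U-P_Z\|.$$

**Definition 2.5.** Let $\mathcal U(C)$ be the family of closures of the ranges of the derivatives $DP_C(x)$, taken at all points of differentiability. We call its members the *tangent spaces* of $C$.

If $C$ is an affine subspace or lies in a line, put $c(C)=-1$. For any other $C$ in a separable space, put
$$c(C)=\sup\{c_F(U,V):U,V\in\mathcal U(C)\}\in[0,1].$$
For any other $C$ in a nonseparable space, we use the convention $c(C)=1$.

All tangent spaces lie in the closed subspace $H_C=\overline{\mathbf R_+(C-C)}$. The next lemma shows that curvature forces small angles.

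**Lemma 2.6.** *If $0\le c(C)<1$, then every derivative of $P_C$ is an orthogonal projection.*

*Proof.* Write $c=c(C)$ and $\mathbf n=I-P_C$. Suppose that $M=DP_C(x)$ has a spectral value $m\in(0,1)$. Replacing $M$ by some $M_\lambda$, we may assume $c<m<1$. Let $U$ be the closure of the range of $M$.

Given $\varepsilon>0$, choose a unit vector $e$ with $\|Me-me\|\le\varepsilon$. Then $\|e-P_Ue\|\le\varepsilon/m$. Choose $s_0>0$ such that
$$\|\mathbf n(x+se)-\mathbf n(x)-s(I-M)e\|\le\varepsilon s\qquad(0<s<s_0).$$
Let $O$ be the union of the open balls $B(x+se,\varepsilon s)$ over $0<s<s_0$.

Let $y\in B(x+se,\varepsilon s)$, with $0<s<s_0$, be a point of differentiability. Denote its tangent space by $V$ and put $Z=U\cap V$. We have
$$\|\mathbf n(y)-\mathbf n(x)-s(1-m)e\|\le3\varepsilon s.$$
By Lemma 2.4(i), both $\mathbf n(x)$ and $\mathbf n(y)$ are orthogonal to $Z$. Hence $\|P_Ze\|\le3\varepsilon/(1-m)$, and
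$$\|DP_C(y)e\|\le\|P_Ve\|\le\|P_VP_Ue\|+\frac\varepsilon m\le c+\frac{3\varepsilon}{1-m}+\frac\varepsilon m=:k.$$
Lemma 2.2 gives $\|P_C(x+se)-P_Cx\|\le ks$ for $0<s<s_0$. Therefore $m-\varepsilon\le\|Me\|\le k$. Letting $\varepsilon\to0$ yields $m\le c$, a contradiction. □

We also need a version of a lemma of He and Yang [14] for blocks of consecutive indices.

**Lemma 2.7.** *Let $\{\Gamma_n\}$ be bounded and nonnegative. Let $d_n\ge0$, $e_n\to0$, $0<b_n\to0$ and $\sum b_n=\infty$. Suppose that, for large $n$,*
$$\Gamma_{n+1}\le(1-b_n)\Gamma_n+b_n\psi_n,\qquad\Gamma_{n+1}\le\Gamma_n-d_n+e_n.$$
*Fix $N\ge1$, and suppose that $\limsup_k\psi_{n_k}\le0$ whenever $n_k\to\infty$ and $\sum_{j=0}^Nd_{n_k+j}\to0$. Then $\Gamma_n\to0$.*

*Proof.* Fix $\varepsilon>0$. There is $\varepsilon'>0$ such that every large $n$ satisfies $\psi_n\le\varepsilon$ or $\sum_{j=0}^Nd_{n+j}\ge\varepsilon'$. Put $n'=n+1$ in the first case and $n'=n+N+1$ otherwise. For large $n$,
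$$\Gamma_{n'}-\varepsilon\le(\Gamma_n-\varepsilon)\prod_{j=n}^{n'-1}(1-b_j).$$
In the first case this follows from the first inequality. In the second case $\Gamma_{n'}\le\Gamma_n-\varepsilon'/2$, while the product tends to $1$ and $\Gamma_n$ is bounded.

Iterating $n\mapsto n'$ gives indices, with gaps at most $N+1$, along which $\limsup\Gamma_n\le\varepsilon$. The inequality $\Gamma_{n+1}\le\Gamma_n+e_n$ extends this bound to the whole sequence. □

## 3. Main Results

The following hypotheses are in force up to and including Theorem 3.7.

(o1) $S:H\to H$ is asymptotically nonexpansive with sequence $\{\theta_n\}$. The mappings $S_1,\dots,S_N:H\to H$ are nonexpansive, and $S_{n+N}=S_n$.

(o2) $B_1,B_2:H\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, and $\mu_1,\mu_2>0$ satisfy (4).

(o3) $A:H\to H$ is pseudomonotone and $L$-Lipschitzian, and $\|Az\|\le\liminf\|Az_k\|$ whenever $C\ni z_k\rightharpoonup z$. The set $\Omega$ is nonempty.

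(o4) $f:H\to H$ is a $\delta$-contraction, and $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian. Moreover, $0<\rho<2\eta/\kappa^2$ and $\delta<\ell:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$.

The sequences $\{\beta_n\},\{\epsilon_n\},\{\gamma_n\},\{\lambda_n\}\subset(0,1)$ are chosen so that

(i) $\beta_n\to0$ and $\sum\beta_n=\infty$;

(ii) $\epsilon_n/\beta_n\to0$ and $\limsup\lambda_n\theta_n/\beta_n<\ell-\delta$;

(iii) $\{\gamma_n\}$ and $\{\lambda_n\}$ lie in a compact subset of $(0,1)$.

We use the notation
$$t_1=\frac{\mu_1}{2\alpha},\quad t_2=\frac{\mu_2}{2\beta},\quad\omega_i=1-t_i,\quad R_1=I-2\alpha B_1,\quad R_2=I-2\beta B_2.$$
Thus $R_i$ is nonexpansive and $T_i=\omega_iI+t_iR_i$.

**Algorithm 3.1.** *Initialization.* Fix $\tau_1>0$, $\bar\alpha>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$.

*Step 1.* Choose $\alpha_n\in[0,\bar\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $u_n=S_nx_n+\alpha_n(S_nx_n-S_nx_{n-1})$. Find $p_n\in H$ such that the points
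$$v_n=P_C\big(t_2u_n+(1-t_2)p_n-\mu_2B_2u_n\big),\qquad r_n=P_C(v_n-\mu_1B_1v_n)$$
satisfy $\|p_n-r_n\|\le\epsilon_n$. Put $q_n=\frac12(u_n+r_n)$.

*Step 2.* Put $w_n=\beta_nf(x_n)+\gamma_nx_n+((1-\gamma_n)I-\beta_n\rho F)q_n$ and $y_n=P_C(w_n-\tau_nAw_n)$.

*Step 3.* With $C_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$, put
$$z_n=P_{C_n}(w_n-\tau_nAy_n),\qquad x_{n+1}=(1-\lambda_n)w_n+\lambda_nS^nz_n.$$

*Step 4.* If $\langle Aw_n-Ay_n,z_n-y_n\rangle\le0$, put $\tau_{n+1}=\tau_n$. Otherwise put
$$\tau_{n+1}=\min\Big\{\tau_n,\ \mu\frac{\|w_n-y_n\|^2+\|z_n-y_n\|^2}{2\langle Aw_n-Ay_n,z_n-y_n\rangle}\Big\}.$$

Remark 3.5 explains how to find $p_n$ in finitely many explicit steps.

The analysis uses two polynomials:
$$\begin{aligned}\chi(\sigma)&=\omega_1+\omega_2-(1-\sigma)\omega_1\omega_2=1-t_1t_2+\sigma\omega_1\omega_2,\\ g(\sigma)&=(t_1+\omega_1\sigma)(t_2+\omega_2\sigma)=1-(1-\sigma)\chi(\sigma).\end{aligned}\tag{6}$$
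Condition (4) is equivalent to $\chi(c(C))\ge0$. It implies that either $\omega_1\omega_2<0$ or $\omega_1,\omega_2\in[0,1)$. If $\omega_1,\omega_2\in[0,1)$, then $\chi\ge0$ on $[-1,1]$, so (2) implies (4).

**Lemma 3.2.** *Let $\omega_1\omega_2<0$, $-1\le c<1$ and $\chi(c)\ge0$. Let $U,V$ be closed subspaces with $U=V$ or $c_F(U,V)\le c$. If*
$$a=P_U(h_1+\omega_1b),\qquad b=P_V(h_2+\omega_2a),\tag{7}$$
*then*
$$t_2\|a\|^2+t_1\|b\|^2\le t_1^{-1}\|h_1\|^2+t_2^{-1}\|h_2\|^2.\tag{8}$$

*Proof.* We have $P_Uh_1=a-\omega_1P_Ub$ and $P_Vh_2=b-\omega_2P_Va$. So it suffices to show that
$$Q(a,b):=t_1^{-1}\|a-\omega_1P_Ub\|^2+t_2^{-1}\|b-\omega_2P_Va\|^2-t_2\|a\|^2-t_1\|b\|^2\ge0.$$
Since $\chi$ is decreasing, $\chi\ge0$ and $g\le1$ on $[-1,c]$.

Write $a=a_0+a_1$ and $b=b_0+b_1$, with $a_0,b_0\in U\cap V$ and $a_1,b_1\perp U\cap V$. Then $Q(a,b)=Q(a_0,b_0)+Q(a_1,b_1)$, and expansion gives
$$Q(a_0,b_0)=\frac{\chi(-1)}{t_1t_2}\|a_0-b_0\|^2\ge0.$$
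This settles the case $U=V$.

Otherwise write $\langle a_1,b_1\rangle=\sigma\|a_1\|\|b_1\|$ with $|\sigma|\le c$, taking $\sigma=0$ if either vector vanishes. Taking components along $a_1$ and $b_1$ gives
$$\|a_1-\omega_1P_Ub_1\|\ge\big|\|a_1\|-\omega_1\sigma\|b_1\|\big|,\qquad\|b_1-\omega_2P_Va_1\|\ge\big|\|b_1\|-\omega_2\sigma\|a_1\|\big|.$$
Hence $Q(a_1,b_1)\ge|W\xi|^2-|\xi|^2$, where
$$\xi=\begin{pmatrix}\sqrt{t_2}\|a_1\|\\ \sqrt{t_1}\|b_1\|\end{pmatrix},\qquad W=\begin{pmatrix}-\omega_2\sigma/t_2&(t_1t_2)^{-1/2}\\ (t_1t_2)^{-1/2}&-\omega_1\sigma/t_1\end{pmatrix}.$$
The matrix $W$ is symmetric, and
$$\det(W\mp I)=\frac{g(\pm\sigma)-1}{t_1t_2}\le0.$$
So $1$ and $-1$ both lie between its two eigenvalues. Both eigenvalues therefore have modulus at least $1$, and $|W\xi|\ge|\xi|$. □

**Lemma 3.3.** *Suppose that $C$ does not lie in a line. For each $\zeta=(\zeta_1,\zeta_2)\in H^2$, the system*
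$$u=P_C(\zeta_1+\omega_1v),\qquad v=P_C(\zeta_2+\omega_2u)\tag{9}$$
*has a unique solution $J\zeta=(u,v)$. For all $\zeta,h\in H^2$, the difference $(a,b)=J(\zeta+h)-J\zeta$ satisfies (8).*

*Proof.* Put $\mathcal L(u,v)=(u-\omega_1v,v-\omega_2u)$. If $\omega_1,\omega_2\in[0,1)$, then $\mathcal L$ is strongly monotone on $H^2$. If $\omega_1\omega_2<0$, give $H^2$ the squared norm $|\omega_2|\|u\|^2+|\omega_1|\|v\|^2$; then $\langle\mathcal Lz,z\rangle=\|z\|^2$. In both cases $P_{C\times C}=(P_C,P_C)$, so (9) is the equation of Lemma 2.3. This proves existence and uniqueness.

*Case 1: $\omega_1+\omega_2\ge0$.* Firm nonexpansiveness of $P_C$ gives
$$2\|a\|^2\le2\langle a,h_1+\omega_1b\rangle\le2\omega_1\langle a,b\rangle+t_1\|a\|^2+t_1^{-1}\|h_1\|^2,$$
and the analogous inequality for $b$. Their sum is
$$t_2\|a\|^2+t_1\|b\|^2+(\omega_1+\omega_2)\|a-b\|^2\le t_1^{-1}\|h_1\|^2+t_2^{-1}\|h_2\|^2.$$

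*Case 2: $\omega_1+\omega_2<0$.* Now (4) forces $\omega_1\omega_2<0$ and $c(C)<1$. If $C$ is affine, then $(a,b)$ satisfies (7) with $U=V=H_C$, and Lemma 3.2 applies.

Otherwise $H$ is separable and $0\le c(C)<1$. Let $\zeta'$ be any point where $J$ is differentiable. By Lemma 2.3, $P_C$ is differentiable at the two corresponding arguments in (9). By Lemma 2.6, these derivatives are projections $P_U,P_V$ with $U,V\in\mathcal U(C)$.

The last formula of Lemma 2.3 says that $DJ(\zeta')h$ satisfies (7). By Lemma 3.2 it satisfies (8). Now apply Lemma 2.2 to $J$, with squared norm $t_2\|u\|^2+t_1\|v\|^2$ on the target space. □

The next lemma supplies a nonexpansive substitute for $G$.

**Lemma 3.4.** *For each $\xi\in H$, the equation*
$$r=P_CT_1P_C(\omega_2r+t_2\xi)\tag{10}$$
*has a unique solution $\Lambda\xi$, and $\Lambda$ is nonexpansive. The mapping $\widetilde G=\Lambda R_2$ is nonexpansive and $\mathrm{Fix}(\widetilde G)=\mathrm{Fix}(G)$. In Algorithm 3.1,*
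$$\|r_n-\widetilde Gu_n\|\le|\omega_2|\epsilon_n/t_2.\tag{11}$$

*Proof.* First suppose that $C$ does not lie in a line. Then $r$ solves (10) if and only if $(r,v)=J(t_1R_1v,t_2\xi)$ for some $v$. For two such triples, Lemma 3.3 gives
$$t_2\|r-r'\|^2+t_1\|v-v'\|^2\le t_1\|v-v'\|^2+t_2\|\xi-\xi'\|^2.$$
This proves uniqueness and nonexpansiveness.

For existence, fix $\xi$ and let $\Xi v$ be the second component of $J(t_1R_1v,t_2\xi)$. Let $(a,b)$ be the difference of these values of $J$ for two points $v,v'$. Then $\|b\|\le|\omega_2|\|a\|$ by (9), and $t_2\|a\|^2+t_1\|b\|^2\le t_1\|v-v'\|^2$ by (8). Hence
$$\|\Xi v-\Xi v'\|^2\le\frac{t_1\omega_2^2}{t_2+t_1\omega_2^2}\|v-v'\|^2.$$
So $\Xi$ is a contraction, and its fixed point yields a solution of (10).

Now suppose that $C$ lies in a line with unit direction $e$. Then (4) reads $(2t_1-1)(2t_2-1)\le1$. Along $e$, the difference quotients of $P_C$ lie in $[0,1]$, and those of $\langle T_1\cdot,e\rangle$ lie in $[1-2t_1,1]$. Thus $\Phi=P_CT_1P_C$ satisfies
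$$\Phi x-\Phi x'=s\langle x-x',e\rangle e,\qquad\min\{0,1-2t_1\}\le s\le1,$$
with $s$ depending on $x,x'$.

Considering $s\ge0$ and $s<0$ separately gives $1-s\omega_2\ge|s|t_2$. Together with $1-s\omega_2\ge1-|s||\omega_2|$, this yields $1-s\omega_2\ge t_2/(t_2+|\omega_2|)$. So the function $r\mapsto\langle r-\Phi(\omega_2r+t_2\xi),e\rangle$ is continuous and strongly increasing on the line, and it has a unique zero. Two solutions satisfy $(1-s\omega_2)(r-r')=st_2\langle\xi-\xi',e\rangle e$. Hence $\Lambda$ is again nonexpansive.

In both cases, $\widetilde Gx=x$ means $x=P_CT_1P_C(\omega_2x+t_2R_2x)=Gx$. Finally, Step 1 says that
$$r_n=\Lambda\big(R_2u_n+\omega_2t_2^{-1}(p_n-r_n)\big),$$
which gives (11). □

**Remark 3.5.** The residual $\|p_n-r_n\|$ is a Lipschitz function of $p_n$ that vanishes at $\widetilde Gu_n$. Any sufficiently good approximation of $\widetilde Gu_n$ therefore passes the test in Step 1.

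To compute one, take $\xi=R_2u_n$ and perform $j$ iterations of $\Xi$ from $0$, evaluating $J$ each time by $j$ iterations of (5) from $0$. Then apply $P_CT_1$. Both iterations are contractions, so the error decreases geometrically in $j$, uniformly for bounded $u_n$. Doubling $j$ until the test is passed costs $O(\log(2/\epsilon_n))$ evaluations of $B_1$ and $O(\log^2(2/\epsilon_n))$ projections. If $C$ lies in a line, bisection suffices.

Under (2), one may replace $\beta$ by $\mu_2/2$. Then $t_2=1$, and no inner iteration is needed.

**Lemma 3.6 (cf. [8, Lemmas 3.2 and 3.3]).** *The sequence $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\mu/L\}$. For all large $n$ and all $p\in\mathrm{VI}(C,A)$,*
$$\|z_n-p\|^2\le\|w_n-p\|^2-\tfrac{1-\mu}2\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big).$$

*Proof.* The first assertion follows from Step 4 and the Lipschitz condition. It gives $\tau_n/\tau_{n+1}\to1$. Since $p\in C\subset C_n$ and $\langle Ay_n,y_n-p\rangle\ge0$,
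$$\begin{aligned}\|z_n-p\|^2&\le\|w_n-p\|^2-\|w_n-z_n\|^2-2\tau_n\langle Ay_n,z_n-y_n\rangle\\ &=\|w_n-p\|^2-\|w_n-y_n\|^2-\|z_n-y_n\|^2+2\langle w_n-\tau_nAy_n-y_n,z_n-y_n\rangle.\end{aligned}$$
As $z_n\in C_n$, the last term is at most
$$2\tau_n\langle Aw_n-Ay_n,z_n-y_n\rangle\le\mu\frac{\tau_n}{\tau_{n+1}}\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big).\qquad\square$$

**Theorem 3.7.** *Let $H$ be a real Hilbert space, and assume (o1)–(o4) and (i)–(iii). Then the HVI (3) has a unique solution $x^*$. The sequences of Algorithm 3.1 satisfy $x_n\to x^*$ and $v_n\to v^*$ in norm, where $(x^*,v^*)$ solves (1).*

*Proof.* By Lemmas 2.1 and 3.4, $\Omega$ is closed and convex. Since $I-\rho F$ is $(1-\ell)$-Lipschitzian, $P_\Omega(I-\rho F+f)$ is a contraction. Its fixed point $x^*$ is the unique solution of (3).

Put $h^*=(f-\rho F)x^*$, $\Gamma_n=\|x_n-x^*\|^2$ and $\nu=\ell-\delta$. Choose $\nu'\in(0,\nu)$ with $\lambda_n\theta_n\le\nu'\beta_n$ for large $n$, and put $b_n=(\nu-\nu')\beta_n$. All estimates below are for large $n$.

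**Step 1.** We prove that the iterates are bounded. Put
$$\bar u_n=S_nx_n,\qquad\bar q_n=\tfrac12(\bar u_n+\widetilde G\bar u_n).$$
Since $\|u_n-\bar u_n\|\le\epsilon_n$, Lemma 3.4 gives a constant $K_1$ with
$$\|q_n-\bar q_n\|\le K_1\epsilon_n,\qquad\|\bar q_n-x^*\|^2\le\Gamma_n-\tfrac14\|\bar u_n-\widetilde G\bar u_n\|^2.\tag{12}$$
The mapping
$$(1-\gamma_n)I-\beta_n\rho F=(1-\gamma_n-\beta_n)I+\beta_n(I-\rho F)$$
is $(1-\gamma_n-\beta_n\ell)$-Lipschitzian. Therefore
$$\|w_n-x^*-\beta_nh^*\|\le(1-\nu\beta_n)\|x_n-x^*\|+K_1\epsilon_n.\tag{13}$$
By Lemma 3.6,
$$\|x_{n+1}-x^*\|\le(1+\lambda_n\theta_n)\|w_n-x^*\|\le(1+\nu'\beta_n)\|w_n-x^*\|.\tag{14}$$
Hence $\|x_{n+1}-x^*\|\le(1-b_n)\|x_n-x^*\|+K_2b_n$ for a constant $K_2$. So $\{x_n\}$ is bounded, and so are the other sequences of the algorithm.

**Step 2.** We derive the first inequality of Lemma 2.7. We have
$$\|w_n-x^*\|^2\le\|w_n-x^*-\beta_nh^*\|^2+2\beta_n\langle h^*,w_n-x^*\rangle.$$
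Together with (13), (14) and boundedness, this gives
$$\Gamma_{n+1}\le(1-b_n)\Gamma_n+b_n\psi_n,\qquad\psi_n=\frac{2\langle h^*,w_n-x^*\rangle}{\nu-\nu'}+o(1).$$

**Step 3.** We derive the second inequality. Since $w_n=\gamma_nx_n+(1-\gamma_n)\bar q_n+O(\beta_n)$, (12) yields
$$\|w_n-x^*\|^2\le\Gamma_n-\tfrac{1-\gamma_n}4\|\bar u_n-\widetilde G\bar u_n\|^2-\gamma_n(1-\gamma_n)\|x_n-\bar q_n\|^2+O(\beta_n).$$
Also $\theta_n=O(\beta_n)$, so
$$\Gamma_{n+1}\le(1-\lambda_n)\|w_n-x^*\|^2+\lambda_n\|z_n-x^*\|^2-\lambda_n(1-\lambda_n)\|w_n-S^nz_n\|^2+O(\beta_n).$$
By Lemma 3.6 and (iii), $\Gamma_{n+1}\le\Gamma_n-d_n+O(\beta_n)$, where $d_n$ is a fixed positive multiple of
$$\|\bar u_n-\widetilde G\bar u_n\|^2+\|x_n-\bar q_n\|^2+\|w_n-y_n\|^2+\|z_n-y_n\|^2+\|w_n-S^nz_n\|^2.$$

**Step 4.** Let $n_k\to\infty$ and $\sum_{j=0}^Nd_{n_k+j}\to0$. We show that $\limsup\psi_{n_k}\le0$. Passing to a subsequence that realizes the upper limit, assume $x_{n_k}\rightharpoonup z$.

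Along $n=n_k+j$ with $0\le j\le N$, each of
$$\bar q_n,\quad\bar u_n,\quad\widetilde G\bar u_n,\quad w_n,\quad y_n,\quad z_n,\quad S^nz_n,\quad x_{n+1}$$
differs from $x_n$ by a null sequence. Write $\hat x_k=x_{n_k}$. It follows that $x_{n_k+j}-\hat x_k\to0$, and then that
$$\hat x_k-\widetilde G\hat x_k\to0,\qquad\hat x_k-S_{n_k+j}\hat x_k\to0,\qquad\hat x_k-S^{n_k+j}\hat x_k\to0.$$
Each block contains all residues modulo $N$, so $\hat x_k-S_l\hat x_k\to0$ for every $l$. Moreover,
$$\|\hat x_k-S\hat x_k\|\le\|\hat x_k-S^{n_k+1}\hat x_k\|+(1+\theta_1)\|S^{n_k}\hat x_k-\hat x_k\|\to0.$$
By Lemma 2.1(i), $z$ is fixed by $S,S_1,\dots,S_N$ and $\widetilde G$.

Also $y_{n_k}\rightharpoonup z$, so $z\in C$. If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise $\liminf\|Ay_{n_k}\|>0$ by (o3). Fix $y\in C$. The definition of $y_n$, the lower bound on $\tau_n$ and $w_{n_k}-y_{n_k}\to0$ give
$$\liminf_k\langle Ay_{n_k},y-y_{n_k}\rangle\ge0.$$
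So there are multiples $h_k$ of $Ay_{n_k}$ with $h_k\to0$ and $\langle Ay_{n_k},y+h_k-y_{n_k}\rangle\ge0$. Pseudomonotonicity gives $\langle A(y+h_k),y+h_k-y_{n_k}\rangle\ge0$, and in the limit $\langle Ay,y-z\rangle\ge0$. By Lemma 2.1(ii), $z\in\mathrm{VI}(C,A)$.

Thus $z\in\Omega$, and $\langle h^*,w_{n_k}-x^*\rangle\to\langle h^*,z-x^*\rangle\le0$ by (3).

Lemma 2.7 now gives $x_n\to x^*$. Then $u_n\to x^*$, and (11) gives $r_n\to x^*$ and $p_n\to x^*$. Hence $v_n\to P_CT_2x^*$, and Lemma 1.1 completes the proof. □

We now drop (4) and prove that it is necessary. Let $\mathcal A\subset H^2$ be the closure of the set of pairs $(a,x)$ such that, for some $z\in H$,
$$a=\lim_{s\downarrow0}\frac{P_C(z+sx)-P_Cz}{s}.$$
Lemma 2.4(ii), and motion along segments of $C$, show respectively that
$$(P_Ux,x)\in\mathcal A\quad(U\in\mathcal U(C),\ x\in H),\qquad(b,b)\in\mathcal A\quad(b\in H_C).\tag{15}$$

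**Lemma 3.8.** *Let $H$ be separable, let $C$ have more than one point, and let $\chi(c(C))<0$. Then there are $(a,x),(b,y)\in\mathcal A$ with*
$$\|x-\omega_1b\|<t_1\|b\|,\qquad\|y-\omega_2a\|<t_2\|a\|.\tag{16}$$

*Proof.* The assertion is symmetric in the two indices, so assume $t_1\ge t_2$. Then $t_1>1$, since otherwise $\chi\ge0$ on $[-1,1]$. All pairs constructed below belong to $\mathcal A$ by (15).

*Case 1: $\chi(-1)<0$.* By (6), $(2t_1-1)(2t_2-1)>1$. Choose a unit vector $e\in H_C$ and a number $\lambda$ with $(2t_1-1)^{-1}<\lambda<2t_2-1$. Then $a=x=e$ and $b=y=-\lambda e$ satisfy (16).

In the remaining cases $\chi(-1)\ge0>\chi(c(C))$. Hence $c(C)\ge0$ and $\omega_1<0<\omega_2$.

*Case 2: $c(C)>0$.* Choose $U,V\in\mathcal U(C)$ such that $c'=c_F(U,V)$ satisfies $c'>0$ and $\chi(c')<0$. On $U\cap(U\cap V)^\perp$, the operator $P_UP_V$ is positive and self-adjoint, has norm $c'^2$, and does not have the eigenvalue $1$. If $c'=1$, then $1$ is therefore a nonisolated point of its spectrum. So, whether or not $c'=1$, it has a spectral value $\sigma^2$ with $0<\sigma<1$ and $\chi(\sigma)<0$. Thus $g(\sigma)>1$.

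Take unit vectors $e_k\in U$ with $P_UP_Ve_k-\sigma^2e_k\to0$, and put $e_k'=P_Ve_k/\sigma$. Then $\|e_k'\|\to1$ and $P_Ue_k'-\sigma e_k\to0$. Since $g(\sigma)>1$, there is $\lambda$ with
$$\omega_2\sigma<\lambda<t_2+\omega_2\sigma,\qquad\lambda(t_1+\omega_1\sigma)>1.$$
Put
$$a=e_k,\quad b=\lambda e_k',\quad x=a+\omega_1P_{U^\perp}b,\quad y=b+\omega_2P_{V^\perp}a.$$
As $k\to\infty$,
$$\|x-\omega_1b\|\to1-\omega_1\sigma\lambda<t_1\lambda,\qquad\|y-\omega_2a\|\to\lambda-\omega_2\sigma<t_2.$$
So (16) holds for large $k$.

*Case 3: $c(C)=0$.* Now $t_1t_2>1$, and $C$ is neither affine nor contained in a line. We claim that some $U\in\mathcal U(C)$ differs from both $\{0\}$ and $H_C$.

Otherwise Lemma 2.6 gives $DP_C(z)h\in\{0,h\}$ for all $h\in H_C$, wherever the derivative exists. Lemma 2.2, applied to $P_{h^\perp}P_C$, then gives $P_C(z+h)-P_Cz\in\mathbf Rh$ for all $z$. Since $C$ is not affine, there is $z_1\in(C+H_C)\setminus C$. Taking $z\in C$ and $h=z_1-z$ shows that $z$ lies on the line through $z_1$ and $P_Cz_1$. This contradiction proves the claim.

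Choose unit vectors $e\in U$ and $e'\in H_C\cap U^\perp$. For small $\varepsilon>0$, put $\vartheta=\sqrt{2t_2\varepsilon-\varepsilon^2}$ and
$$a=e,\qquad x=e+\omega_1\vartheta e',\qquad b=y=(1-\varepsilon)e+\vartheta e'.$$
Then $\|y-\omega_2a\|=t_2$, $\|b\|^2=1-2\omega_2\varepsilon$ and $x-\omega_1b=(t_1+\omega_1\varepsilon)e$. Hence
$$t_1^2\|b\|^2-\|x-\omega_1b\|^2=2t_1(t_1t_2-1)\varepsilon-\omega_1^2\varepsilon^2>0.$$
Decreasing $\vartheta$ slightly makes both inequalities in (16) strict. □

**Theorem 3.9.** *Let $C$ be a closed convex set with more than one point in a separable real Hilbert space, and let $\alpha,\beta,\mu_1,\mu_2>0$. The following are equivalent.*

(a) *Condition (4) holds.*

(b) *$\mathrm{Fix}(G)$ is convex for every $\alpha$-inverse-strongly monotone $B_1$ and every $\beta$-inverse-strongly monotone $B_2$.*

(c) *The HVI (3) has a solution for all such $B_1,B_2$ and all data satisfying (o1), (o3) and (o4).*

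*Proof.* Lemma 3.4 and the first paragraph of the proof of Theorem 3.7 show that (a) implies (b) and (c).

Suppose that (a) fails. The inequalities (16) are strict and homogeneous. By Lemma 3.8 and the definition of $\mathcal A$, they therefore hold for actual differences. That is, there are points $x^j,y^j$ ($j=0,1$), with projections $u^j=P_Cx^j$ and $v^j=P_Cy^j$, such that (16) holds for
$$x=x^1-x^0,\quad y=y^1-y^0,\quad a=u^1-u^0,\quad b=v^1-v^0.$$
In particular, $u^0\ne u^1$ and $v^0\ne v^1$. Define
$$R_1v^j=\frac{x^j-\omega_1v^j}{t_1},\qquad R_2u^j=\frac{y^j-\omega_2u^j}{t_2}\qquad(j=0,1).$$
By (16), both mappings are strict contractions on their two-point domains.

At least one $t_i$ exceeds $1$. If $t_1>1$, also put $R_1z=(x^0-\omega_1z)/t_1$ on a small ball about $v^0$. Since $|\omega_1|<t_1$, the mapping $R_1$ remains nonexpansive if the ball is small enough. If instead $t_2>1$, enlarge the domain of $R_2$ about $u^0$ in the same way.

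Extend $R_1,R_2$ to $H$ by Lemma 2.1(iii), and put
$$B_1=\frac{I-R_1}{2\alpha},\qquad B_2=\frac{I-R_2}{2\beta}.$$
These mappings are $\alpha$- and $\beta$-inverse-strongly monotone. We have $T_1v^j=x^j$ and $T_2u^j=y^j$, so $u^0,u^1\in\mathrm{Fix}(G)$. Either $T_1$ is constant near $v^0$ or $T_2$ is constant near $u^0$. In both cases $G$ is constant near $u^0$, so $u^0$ is isolated in $\mathrm{Fix}(G)$. Thus (b) fails.

Choose $\bar z\in[u^0,u^1]\setminus\mathrm{Fix}(G)$. Take $A=0$, $S=S_l=F=I$, $\rho=1$ and $f\equiv\bar z$. Then (o1), (o3) and (o4) hold, with $\Omega=\mathrm{Fix}(G)$. A solution of (3) would satisfy $\langle x^*-\bar z,p-x^*\rangle\ge0$ for $p=u^0$ and $p=u^1$, hence for $p=\bar z$. This forces $x^*=\bar z\notin\Omega$. So (c) fails. □

## 4. Examples

We first verify the table in the Introduction.

**Proposition 4.1.** *Let $H$ be separable, and suppose that $C$ is neither affine nor contained in a line.*

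(i) *If $C$ is a ball, then $c(C)=1$.*

(ii) *Let $H=L^2$ over a $\sigma$-finite measure space and $C=\{x:\underline x\le x\le\overline x\text{ a.e.}\}$, with infinite bounds allowed. Then $c(C)=0$.*

(iii) *If $C$ is a polyhedron, then $\mathcal U(C)$ consists of the direction spaces of its faces, and $c(C)<1$.*

(iv) *If $\dim H<\infty$ and $c(C)<1$, then $C$ is a polyhedron.*

*Proof.* (i) For the unit ball and $\|x\|>1$, we have $DP_C(x)=\|x\|^{-1}P_{x^\perp}$. This is not a projection, so $c(C)=1$ by Lemma 2.6.

(ii) The projection is pointwise truncation. Its directional derivative at $x$ is linear only if $x$ avoids both bounds almost everywhere on $\{\underline x<\overline x\}$. It is then multiplication by the indicator of $\{\underline x<x<\overline x\}$. These projections commute, so all Friedrichs cosines vanish.

(iii) At each point, $P_C$ agrees with the projection onto the affine hull of one of the finitely many faces. Hence, if $M=DP_C(x)$ exists, each $h$ satisfies $Mh=P_Uh$ for the direction space $U$ of some face. A real vector space is not a finite union of proper subspaces, so $M=P_U$ for one such $U$.

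Conversely, take a relative interior point of a face and add to it the sum of the outer normals of the active constraints. Near the resulting point, $P_C$ is the projection onto the affine hull of that face. Finally, the spaces $U\cap(U\cap V)^\perp$ are finite-dimensional, so each of the finitely many cosines is less than $1$.

(iv) Working in the affine hull, assume that $C$ has interior points. For distinct $U,V\in\mathcal U(C)$, one of the two contains a unit vector orthogonal to $U\cap V$. This gives $\|P_U-P_V\|\ge1-c(C)$. By compactness, $\mathcal U(C)$ is finite.

Let $u$ be a boundary point with a unique outer unit normal $\mathbf n$. As $s\downarrow0$, the mappings
$$z\mapsto\frac{P_C(u+sz)-u}{s}=P_{(C-u)/s}\,z$$
converge locally uniformly to the projection onto $\{z:\langle z,\mathbf n\rangle\le0\}$. By the Gauss–Green formula, the means of their derivatives over the ball $B(\mathbf n,\frac12)$ converge to $P_{\mathbf n^\perp}$.

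By Lemma 2.6, $P_{\mathbf n^\perp}$ is thus a convex combination of projections $P_U$ with $U\in\mathcal U(C)$. Testing on $\mathbf n$ and on $\mathbf n^\perp$ shows that every $U$ with positive weight equals $\mathbf n^\perp$. So only finitely many such normals occur. Since $C$ is the intersection of its supporting half-spaces at such points [16, Theorem 18.8], it is a polyhedron. □

In both examples below,
$$H=\mathbf R^2,\qquad B(\xi_1,\xi_2)=(\xi_1,0),\qquad\alpha=\beta=1,\qquad\mu_1=8,\qquad\mu_2=\tfrac12.$$
Thus $\mu_1\mu_2=4\alpha\beta$, while $\mu_1/\alpha+\mu_2/\beta=17/2$.

**Example 4.2 (a square).** Let $C=[-1,1]^2$, $B_1=B_2=B$, $A=0$, $S=F=I$, $\rho=1$ and $f\equiv(0,\frac12)$. Let $N=1$ and $S_1(\xi_1,\xi_2)=(-\xi_1,\xi_2)$. Take
$$\alpha_n=0,\qquad\gamma_n=\lambda_n=\tfrac12,\qquad\beta_n=\tfrac1{n+3},\qquad\epsilon_n=\beta_n^2.$$
Then $\Omega=\{0\}\times[-1,1]$ and $c(C)=0$. By Theorem 3.7, Algorithm 3.1 converges to $(0,\frac12)$.

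Algorithm 1.2, started at $x_1=(1,0)$, does not. Its iterates stay in $C$. If the first coordinate $s_n$ of $x_n$ lies in $[\frac12,1]$, then that of $GS_1x_n$ is $1$, and
$$s_{n+1}=\tfrac12s_n+\tfrac12-\beta_n\in[\tfrac12,1].$$
So its iterates remain at distance at least $\frac12$ from $\Omega$.

**Example 4.3 (a triangle).** Let $C$ have vertices $0$, $e=(\frac12,\frac{\sqrt3}2)$ and $e'=(-\frac12,\frac{\sqrt3}2)$. Then $c(C)=\frac12$, and (4) fails. Let $\mathbf n,\mathbf n'$ be the outer unit normals to the edges $[0,e]$ and $[0,e']$. Put $B_1=B-\frac54\mathbf n$ and $B_2=B-20\mathbf n'$, so that
$$T_1=I-8B+10\mathbf n,\qquad T_2=I-\tfrac12B+10\mathbf n'.$$
For $\|y\|\le7$ we have $P_C(y+10\mathbf n)=P_{[0,e]}y$. Indeed, the projection inequality is clear at $0$ and $e$, and at $e'$ it follows from $8<5\sqrt3$. The same holds for the other edge.

Hence $G(C)\subset[0,e]$. Since $\langle(I-\frac12B)e,e'\rangle=\frac58$ and $\langle(I-8B)e',e\rangle=\frac52$,
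$$G(se)=\min\{\tfrac{25}{16}s,1\}\,e\qquad(0\le s\le1).$$
So $\mathrm{Fix}(G)=\{0,e\}$. With $A=0$, $S=S_l=F=I$, $\rho=1$ and $f\equiv e/2$, the HVI has no solution.

System (1) is the variational inequality on $C\times C$ for the operator $(u,v)\mapsto(u-T_1v,v-T_2u)$. Its solution set here is not convex, so this operator is not monotone for any positive weighting of the two factors. Nevertheless, the same $B_1,B_2,\mu_1,\mu_2$ satisfy (o2) on every rectangle.

## References

[1] S. Bartz, M.N. Dao and H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022) 351–373.

[2] H.H. Bauschke, T. Bendit and W.M. Moursi, How averaged is the composition of two linear projections?, Numer. Funct. Anal. Optim. 44 (2023).

[3] Y. Benyamini and J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

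[4] G. Cai, Y. Shehu and O.S. Iyiola, Strong convergence results for variational inequalities and fixed point problems using modified viscosity implicit rules, Numer. Algor. 77 (2018) 535–558.

[5] L.C. Ceng, A. Petrusel, X. Qin and J.C. Yao, A modified inertial subgradient extragradient method for solving pseudomonotone variational inequalities and common fixed point problems, Fixed Point Theory 21 (2020) 93–108.

[6] L.C. Ceng, C.Y. Wang and J.C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008) 375–390.

[7] L.C. Ceng, H.K. Xu and J.C. Yao, The viscosity approximation method for asymptotically nonexpansive mappings in Banach spaces, Nonlinear Anal. 69 (2008) 1402–1412.

[8] L.C. Ceng and T.C. Yin, Modified inertial-like subgradient extragradient rule with adaptive step sizes for hierarchical variational inequalities with systems of variational inequalities, Filomat 38 (2024) 4727–4747.

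[9] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011) 318–335.

[10] F. Deutsch, Best Approximation in Inner Product Spaces, Springer, New York, 2001.

[11] S. Fitzpatrick and R.R. Phelps, Differentiability of the metric projection in Hilbert space, Trans. Amer. Math. Soc. 270 (1982) 483–501.

[12] P. Giselsson and W.M. Moursi, On compositions of special cases of Lipschitz continuous operators, Fixed Point Theory Algorithms Sci. Eng. (2021); arXiv:1912.13165.

[13] K. Goebel and W.A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972) 171–174.

[14] S. He and C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013, Article ID 942315.

[15] R.R. Phelps, Gaussian null sets and differentiability of Lipschitz map on Banach spaces, Pacific J. Math. 77 (1978) 523–531.

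[16] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[17] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl. 158 (1991) 407–413.

[18] N. Shioji and W. Takahashi, A strong convergence theorem for asymptotically nonexpansive mappings in Banach spaces, Arch. Math. 72 (1999) 354–359.

[19] Y. Yao, Y.C. Liou and S.M. Kang, Approach to common elements of variational inequality problems and fixed point problems via a relaxed extragradient method, Comput. Math. Appl. 59 (2010) 3472–3480.

[20] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Trans. Automat. Control 11 (1966) 228–238.
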